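# Limits of adaptation in entirely monotone regression via digital nets and empty boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the entirely monotone least squares estimator (LSE) of Fang, Guntuboyina and Sen adapts to piecewise constant functions. The errors are Gaussian with variance $\sigma^2$, the dimension $d\ge2$ is fixed, and the design is a lattice with $n$ points and equal sides. Consider entirely monotone combinations of $s\le n^{1-\varepsilon}$ orthant indicators, with no restriction on the positions or sizes of the jumps. We show that the maximum risk over this class is at most a constant multiple of
$$\frac{\sigma^2}{n}\left\{(\log n)^d+s\log n\left(1+\frac{\log s}{\log\big(e\log(en)/\log(es)\big)}\right)^{d-2}\right\}.$$
We construct examples that attain this bound when $d=2$, and in every dimension when $s\le n^{1/\log\log n}$. For the remaining $s$ they come within a factor $(\log\log n)^{d-2}$ of it. Thus, when $s$ is a power of $n$, each jump costs $(\log n)^{d-1+o(1)}$ degrees of freedom in the worst case, and for $d\ge3$ the LSE misses the rate of best subset selection. We also find, for every $k\le n$, the exact order of the maximum risk over entirely monotone functions that are constant on a grid of $k$ rectangles.

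## 1. Introduction

Suppose that we observe
$$y_i=f^*(\mathbf x_i)+\sigma\xi_i,\qquad \xi_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n,$$
where $f^*:[0,1]^d\to\mathbb R$ is unknown, $d\ge2$, and the $\mathbf x_i$ enumerate the lattice $\mathbb L=\prod_{j=1}^d\{0,1/n_j,\dots,(n_j-1)/n_j\}$. The loss and the risk are
$$\mathcal L(f,f^*)=\frac1n\sum_i\big(f(\mathbf x_i)-f^*(\mathbf x_i)\big)^2,\qquad \mathcal R(\hat f,f^*)=\mathbb E\,\mathcal L(\hat f,f^*).$$

Fang, Guntuboyina and Sen [8] extended isotonic regression to this setting by taking the LSE $\hat f_{\rm EM}$ over the class $\mathcal F_{\rm EM}$ of entirely monotone functions. It is computed by nonnegative least squares over orthant indicators and has no tuning parameter. Their adaptation theorem [8, Theorem 4.4] shows that if $f^*\in\mathcal F_{\rm EM}$ is constant on each cell of a product grid with $k$ cells, then
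$$\mathcal R(\hat f_{\rm EM},f^*)\le C_d\frac{\sigma^2k}{n}(\log(en))^{3d/2}(\log(e\log(en)))^{(2d-1)/2}.\tag{1}$$
The same logarithmic factor appears in their worst case bound, and they leave open whether it is needed there. For $d=1$, the corresponding rate is $\sigma^2k\log(en/k)/n$ [2, 6].

Our aim is to find out how far (1) can be improved. There are two things one can try to reduce: the logarithmic factor, and the complexity measure $k$. The second matters because a sum of $s$ orthant indicators can require a grid with $s^d$ cells. Here is a summary of the results for $n_1=\dots=n_d=N$.

For grids, Theorem 3.3 shows that the maximum risk over the functions in (1) has exact order
$$\frac{\sigma^2}{n}\left\{(\log n)^d+k\log\left(e+\frac{N(\log n)^{d-1}}{k}\right)\right\},\qquad 1\le k\le n.\tag{2}$$
The factor $(\log n)^d$ is therefore unavoidable, already at constant functions. However, it is paid once and does not multiply $k$.

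Our main results concern the number $s$ of orthants. Theorem 3.1 is an oracle inequality in terms of $s$ that needs no separation between the jumps. It implies
$$\mathcal R(\hat f_{\rm EM},f^*)\le C_d\frac{\sigma^2}{n}\left\{(\log n)^d+s\log n\,(\log(es))^{d-2}\right\}.\tag{3}$$
In view of (2), one might expect the factor $(\log(es))^{d-2}$ to be removable. Theorem 3.2 shows that it is not. For $s\le n^{1-\varepsilon}$, it gives a lower bound that matches Theorem 3.1 up to constants if $d=2$ or $s\le n^{1/\log\log n}$, and up to $(\log\log n)^{d-2}$ otherwise. We do not close this last gap.

Section 2 fixes notation and reduces the problem to tangent cones. Section 3 states the results, and Section 4 relates them to earlier work. The theorems are proved in Section 5, and the technical lemmas in Section 6.

## 2. Jumps and tangent cones

Throughout, $L=\log(en)$, $[m]=\{1,\dots,m\}$, and $\preceq$ is the coordinatewise order. For a vector $v$ of nonnegative integers, $|v|=\sum_jv_j$. Positive constants $c,C$ depend only on $d$ unless stated otherwise, and $\asymp$ denotes equality up to such constants.

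On $\mathbb L$, every function $f$ has a unique expansion $\sum_{\mathbf z\in\mathbb L}\beta_{\mathbf z}\mathbb I_{[\mathbf z,\mathbf 1]}$. The restrictions of entirely monotone functions are exactly those with $\beta_{\mathbf z}\ge0$ for all $\mathbf z\ne\mathbf 0$ [8, Section 3].

**Definition 2.1.** A *jump* of $f$ is a point $\mathbf z\neq\mathbf 0$ with $\beta_{\mathbf z}\ne0$. We write $s(f)$ for one plus the number of jumps. As in [8], $k(f)$ is the least number of cells in a product grid of half-open intervals on whose cells $f$ is constant.

For such a grid, $\beta$ is supported on a product set that contains $\mathbf 0$ and has at most $k(f)$ points. Hence $s(f)\le k(f)$.

It is convenient to reverse each axis. Label the design point $(i_j/n_j)_j$ by $(n_j-i_j)_j\in\Lambda=\prod_j[n_j]$, so that $\mathbf 0$ becomes $\mathbf n=(n_1,\dots,n_d)$. For a signed measure $\lambda$ on $\Lambda$ and a set $S\subseteq\Lambda$, put
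$$\theta_\lambda(x)=\sum_{z\succeq x}\lambda(z),\qquad T_S=\{\theta_\lambda:\lambda\ge0\text{ outside }S\}.$$
The fitted vector $\hat\theta$ is the projection of the data onto $T_{\{\mathbf n\}}$. The tangent cone of $T_{\{\mathbf n\}}$ at $\theta_\mu$ is $T_S$, where $S=\{\mathbf n\}\cup\operatorname{supp}\mu$.

The statistical dimension of a closed convex cone $T$ is
$$\delta(T)=\mathbb E\|\Pi_T\xi\|^2=\mathbb E\Big(\sup_{\theta\in T,\ \|\theta\|\le1}\langle\xi,\theta\rangle\Big)^2 .$$
It is monotone in $T$ and additive over orthogonal sums. By Bellec [2, Corollary 2.2], if $f\in\mathcal F_{\rm EM}$ has all its jumps in $S\ni\mathbf n$, then for every $f^*$,
$$\mathcal R(\hat f_{\rm EM},f^*)\le\mathcal L(f,f^*)+\frac{\sigma^2}n\delta(T_S).\tag{4}$$

Conversely, for $S\ni\mathbf n$, let $f_t$ be the combination of orthant indicators whose values are $\theta^*=t\theta_{\mathbb I_S}$. Then
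$$\sup_{t>0}\mathcal R(\hat f_{\rm EM},f_t)\ge\frac{\sigma^2}n\delta(T_S).\tag{5}$$
This is the usual low noise limit [16]. To see it, note that $T_{\{\mathbf n\}}-\theta^*$ lies in $T_S$ and, for fixed $\xi$, contains $\sigma\Pi_{T_S}\xi$ once $t$ is large. For such $t$ we have $\hat\theta-\theta^*=\sigma\Pi_{T_S}\xi$, and Fatou's lemma gives (5).

## 3. Risk results

### 3.1. Bounds in terms of the number of jumps

For $1\le s\le n$, let
$$h(s)=\log\frac{eL}{\log(es)}\ge1,\qquad\Gamma(s)=1+\frac{\log s}{h(s)}\le\log(es).$$

**Theorem 3.1.** *For every lattice and every $f^*$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\le\inf_{f\in\mathcal F_{\rm EM}}\left\{\mathcal L(f,f^*)+C\frac{\sigma^2}{n}\Big[\prod_{j=1}^d\log(en_j)+s(f)\,L\,\Gamma(s(f))^{d-2}\Big]\right\}.$$
*If $f^*$ is constant, then $\mathcal R(\hat f_{\rm EM},f^*)\asymp\sigma^2n^{-1}\prod_j\log(en_j)$.*

The next theorem shows that $\Gamma$ reflects the actual behavior of the estimator.

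**Theorem 3.2.** *Let $n_1=\dots=n_d=N\ge2$, $0<\varepsilon<1$ and $1\le s\le n^{1-\varepsilon}$. There is $c>0$, depending only on $d$ and $\varepsilon$, such that*
$$\sup_{f^*\in\mathcal F_{\rm EM}:\ s(f^*)\le s}\mathcal R(\hat f_{\rm EM},f^*)\ge c\,\frac{\sigma^2}{n}\left[L^d+sL\min\Big\{\Gamma(s),\frac{L}{\log L}\Big\}^{d-2}\right].\tag{6}$$

Under the assumptions of Theorem 3.2, the two theorems give the following orders for $n/\sigma^2$ times the maximum risk. The constants depend on $d$ and $\varepsilon$.

| Range | Order |
|---|---|
| $d=2$ | exactly $L^2+sL$ |
| $d\ge3$, $\log s\le L/\log L$ | exactly $L^d+sL\,\Gamma(s)^{d-2}$ |
| $d\ge3$, $n^\varepsilon\le s\le n^{1-\varepsilon}$ | between $sL^{d-1}/(\log L)^{d-2}$ and $sL^{d-1}$ |

**Remark 3.1 (Best subset selection).** If $s(f^*)\le s$, least squares over $\{f:s(f)\le s\}$ has risk at most $C\sigma^2sL/n$. This follows from a union bound over at most $n^{2s}$ subspaces of dimension at most $2s$. For $d\geq3$, in the setting of Theorem 3.2, $\hat f_{\rm EM}$ attains this rate uniformly if and only if $L^{d-1}\lesssim s\le L^{O(1)}$. When $n^\varepsilon\le s\le n^{1-\varepsilon}$, it loses a factor $L^{d-2+o(1)}$.

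**Remark 3.2 (Variation constraints).** Two further estimators in [8] constrain the Hardy–Krause variation to be at most $V$, with or without entire monotonicity. For $L^{d-1}\le s\le n^{1-\varepsilon}$ and large $n$, the bound (6) holds for both when $V$ equals the variation of $f^*$. This is checked at the end of Section 5.3.

### 3.2. Bounds for rectangular piecewise constant functions

**Theorem 3.3.** *Let $n_1=\dots=n_d=N\ge2$ and $\Psi(k)=L^d+k\log(e+NL^{d-1}/k)$. For every $f^*$,*
$$\mathcal R(\hat f_{\rm EM},f^*)\le\inf_{f\in\mathcal F_{\rm EM}:\ k(f)<\infty}\Big\{\mathcal L(f,f^*)+C\frac{\sigma^2}n\Psi(k(f))\Big\}.$$
*Conversely, for $1\le k\le n$,*
$$\sup_{f^*\in\mathcal F_{\rm EM}:\ k(f^*)\le k}\mathcal R(\hat f_{\rm EM},f^*)\ge c\,\frac{\sigma^2}n\Psi(k).$$

We close this section with the ideas behind the proofs. For the upper bounds, we remove a low-dimensional part of the noise and distribute the rest among boxes that stay away from $S$. On these boxes $\lambda$ is nonnegative, and each of them costs a bounded number of degrees of freedom. It then remains to count boxes.

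For Theorem 3.2, we construct a small set $S$ and a measure $\lambda_0$ for which $\theta_{\lambda_0}$ is almost zero. Outside $S$ this measure is nonnegative, and it is strictly positive on a much larger set. Adding a multiple of $\lambda_0$ removes the sign constraints on the larger set at almost no cost, so the estimator behaves as if $f^*$ had many more jumps than it does. The set $S$ comes from digital nets placed on a product of Cantor-like sets.

## 4. On the logarithmic factors and earlier work

The closest earlier result is (1). Later bounds for related estimators also multiply the number of rectangles by a power of $\log n$ that grows with $d$. Kim, Kur and Guntuboyina [12] obtain the power $8(2d-1)/3$ for scale mixtures of uniform densities, and Ki and Guntuboyina [11] prove a bound of the same form for totally concave regression. Ortelli and van de Geer [14, 15] count jumps for a penalized Vitali variation estimator. For $s$ jumps on a regular grid they obtain $s^{2-1/d}\log n\log(n/s)/n$. All of these are upper bounds.

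In one dimension, Gao, Han and Zhang [10] showed that the factor $\log(en/k)$ of the isotonic LSE is not minimax optimal. Remark 3.1 describes a further loss, starting at $d=3$, relative to a procedure that does not use monotonicity at all.

The term $L^d$ has a known probabilistic counterpart. For the Brownian sheet $W$ on $[0,1]^d$, the quantity $-\log\mathbb P(\sup W\le x)$ has order $\log^d(1/x)$ as $x\downarrow0$ (Li and Shao [13]). The logarithmic gap in the $n^{-2/3}$ bounds of [8] is instead tied to the two-sided small ball problem, for which see [4]. Our proofs use neither result.

Several tools are borrowed. Projecting out part of the noise follows [7, 14], and using positivity in place of a penalty is the theme of [19]. Testing against nearly orthogonal functions on empty boxes is Roth's method [18], and our quantile levels are those of a range tree [3]. The nets are those of Faure [9], in the dual form associated with Rosenbloom and Tsfasman [17]. We combine them with sparse grids [5] and the rounding theorem of Beck and Fiala [1].

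## 5. Proofs of risk results

### 5.1. Preliminaries

Lemmas 5.1–5.4 are proved in Section 6. The lower bounds rest on the first of them.

**Lemma 5.1.** *Let $y_1,\dots,y_J$ be vectors supported on $E\subseteq\Lambda$, each of norm at least $\nu>0$. Suppose that for each $D\subseteq[J]$ the cone $T$ contains a vector $\theta_D$ that equals $\sum_{a\in D}y_a$ on $E$ and satisfies $\|\theta_D\|^2\le C_0\nu^2J$. Then $\delta(T)\ge J/(2\pi C_0)$.*

*In particular, $\delta(T)\ge cJ$ if $T$ contains the indicators of $J$ distinct boxes $x+\prod_j[2^{r_j}]\subseteq\Lambda$, and boxes with different $x$ are disjoint.*

Taking $x=0$ gives, for every $S$,
$$\delta(T_S)\ge c\prod_j\log(en_j).\tag{7}$$

For the upper bounds we need some notation for boxes. In coordinate $j$, a *dyadic interval* is a set of integers $I=[i2^r,(i+1)2^r)$ with $r\ge0$, $i\ge1$ and $i2^r\le n_j$. It may extend past $n_j$. The maximal ones, which have $i=1$, are called *octaves*.

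Write $\hat I$ for the parent of $I$ in the usual dyadic tree. It contains $0$ if $I$ is an octave, and is a dyadic interval otherwise. For any interval $I$ of integers, put
$$I^*=\{x\in\mathbb Z:\operatorname{dist}(x,I)\le|I|/2\}.$$
For dyadic intervals, $0\notin I^*$, and $I\subseteq J$ implies $I^*\subseteq J^*$. Singletons satisfy $I^*=I$.

For $Z\subseteq[n_j]$, let $\mathcal W(Z)$ consist of the maximal dyadic intervals $I$ with $I^*\cap Z=\varnothing$. These intervals are disjoint and cover $[n_j]\setminus Z$, and $\mathcal W(\varnothing)$ is the set of octaves. By maximality,
$$I\in\mathcal W(Z)\ \Longrightarrow\ \hat I^*\text{ meets }Z\cup\{0\},\qquad\text{where }|\hat I^*|=4|I|.\tag{8}$$

**Lemma 5.2.** *Each point lies in $I^*$ for at most ten intervals $I\in\mathcal W(Z)$.*

Given $S$, call a product $I_1\times\dots\times I_d$ of dyadic intervals *empty* if $I_1^*\times\dots\times I_d^*$ misses $S$.

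For each $j<d$, fix an ordering of $[n_j]$. For $a\in[n_j]$, let $\Delta^j_a$ be the largest interval in $[n_j]$ that contains $a$ and no point listed before $a$. For $\mathbf a=(a_1,\dots,a_{d-1})$, put
$$Z_{\mathbf a}=\{z_d:\ z\in S,\ z_j\in\Delta^j_{a_j}\text{ for all }j<d\},\qquad\rho=\sum_{\mathbf a}|Z_{\mathbf a}|.$$
The *elementary boxes* of $\mathbf a$ are the products $I_1\times\dots\times I_d$ with $I_j\in\mathcal W([n_j]\setminus\Delta^j_{a_j})$ for $j<d$ and $I_d\in\mathcal W(Z_{\mathbf a})$. They are empty, by the definition of $Z_{\mathbf a}$.

**Lemma 5.3.** *Let $\mathcal Q$ be a family of empty boxes such that every elementary box lies in a member of $\mathcal Q$. Then $\delta(T_S)\le C(\rho+|\mathcal Q|)$.*

### 5.2. Proof of Theorem 3.1

Let $|S|=s$ and $\ell=1+\lfloor\log_2s\rfloor$. For $j<d$, write the projection of $S$ on coordinate $j$ as $G_j=\{x_1<x_2<\cdots\}$, and set
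$$G_{j,t}=\{x_i:2^{\ell-t}\text{ divides }i\},\qquad0\le t\le\ell.$$
Thus $G_{j,0}=\varnothing$ and $G_{j,\ell}=G_j$. Order $[n_j]$ by listing $G_{j,1}$, then $G_{j,2}\setminus G_{j,1}$, and so on, with the points outside $G_j$ last.

Each component of $[n_j]\setminus G_{j,t}$ contains at most one point $a\in G_{j,t+1}$, and $\Delta^j_a$ is then that component. If $a\notin G_j$, then $\Delta^j_a$ misses $G_j$. A point of $G_j$ therefore lies in at most $\ell$ of the sets $\Delta_a^j$, which gives
$$\rho\le s\ell^{d-1}.$$

Let $\mathcal G$ be the family of empty boxes with $I_j\in\bigcup_t\mathcal W(G_{j,t})$ for all $j<d$. Every elementary box lies in a member of $\mathcal G$. Indeed, if $a_j\in G_{j,t+1}\setminus G_{j,t}$, its $j$th side already belongs to $\mathcal W(G_{j,t})$. If $a_j\notin G_j$, that side can be enlarged to a member of $\mathcal W(G_j)$, and the box stays empty.

It now suffices to cover the maximal members $R=I_1\times\dots\times I_d$ of $\mathcal G$. We use the following observation twice. If the last side of an empty box cannot be enlarged, it belongs to $\mathcal W(Z)$ for a set $Z$ determined by the other sides. Given those sides and a point of $I_d^*$, Lemma 5.2 then leaves at most ten choices for $I_d$.

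Fix an integer $q\ge1$. Call a level $t$ *major* if $q$ divides $t$ or $t=\ell$. Call $I_j$ major if it belongs to $\mathcal W(G_{j,t})$ for some major $t$.

*Case 1: some $I_j$ with $j<d$ is not major.* Say $I_j\in\mathcal W(G_{j,t})$, where $t$ lies between consecutive major levels $t_0<t_1$. Then $I_j^*$ contains a point $x\in G_{j,t_1}$, since otherwise $I_j\in\mathcal W(G_{j,t_1})$. Also, $I_j$ lies strictly inside some $J\in\mathcal W(G_{j,t_0})$. Maximality of $R$ gives $z\in S$ with $z_j\in J^*$ and $z_i\in I_i^*$ for all $i\ne j$.

The points $x$ and $z_j$ lie in the same component of $[n_j]\setminus G_{j,t_0}$. Given $z,j,t$, there are thus fewer than $2^q$ choices for $x$, and then at most ten for $I_j$. There are at most $C\ell$ choices for each other $I_i$ with $i<d$, and ten for $I_d$. This case contributes at most $Cs2^q\ell^{d-1}$ boxes.

*Case 2: $I_1,\dots,I_{d-1}$ are major, and one of them, $I_j$, is not an octave.* Replace $I_j$ by the largest dyadic interval $J\supseteq I_j$ that keeps the box empty. The last side still cannot be enlarged. By maximality of $R$, the interval $J$ is not an octave. So some $z\in S$ has $z_j\in\hat J^*$ and $z_i\in I_i^*$ for all $i\neq j$.

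Given $z$ and $j$, there are at most $CL$ choices for $J$, at most $C(1+\ell/q)$ for each other $I_i$ with $i<d$, and ten for $I_d$. We obtain at most $CsL(1+\ell/q)^{d-2}$ enlarged boxes.

*Case 3: $I_1,\dots,I_{d-1}$ are octaves.* There are at most $C\prod_j\log(en_j)$ boxes in which $I_d$ is also an octave. For any other box, some $z\in S$ has $z_d\in\hat I_d^*$ and $z_i\in I_i^*$ for all $i<d$. There are at most $CsL$ such boxes.

Lemma 5.3 now yields
$$\delta(T_S)\le C\Big[\prod_j\log(en_j)+s2^q\ell^{d-1}+sL(1+\ell/q)^{d-2}\Big].$$
Take $q=\lceil h/2\rceil$ with $h=h(s)$. Since $\ell\le2\log(es)=2eLe^{-h}$,
$$2^q\ell^{d-1}\le CLe^{-h/2}\ell^{d-2}\le CL(\ell/h)^{d-2}.$$
Both $\ell/h$ and $1+\ell/q$ are at most $C\Gamma(s)$, so (4) gives the oracle inequality.

At a constant $f^*$, the risk equals $\sigma^2\delta(T_{\{\mathbf n\}})/n$. The last assertion follows from (7) and the case $s=1$, because $L\le d\prod_j\log(en_j)$. ∎

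### 5.3. Proof of Theorem 3.2

Let $p$ be the smallest prime with $p\ge d$. Let $g\ge d$ be a prime and $m\ge1$ an integer, both to be chosen later. Put
$$b=pg,\qquad M=b^m,\qquad\tau=(m+1)^d,\qquad\Omega=\{0,\dots,M-1\}^d.$$
We first build, inside a small cube, a cone with $O(M^{d-1})$ unconstrained coefficients and statistical dimension at least $cgm^{d-1}M^{d-1}$. We then place many copies of it in the lattice.

**Blocks.** Number the base $b$ digit positions $0,\dots,m-1$, starting from the least significant. Write each digit as $\alpha g+\iota$ with $0\le\alpha<p$ and $0\le\iota<g$. Collecting the $\alpha$-parts and the $\iota$-parts identifies $\Omega$ with $\Omega_p\times\Omega_g$, where $\Omega_q=(\mathbb F_q^m)^d$.

For $v\in\{0,\dots,m\}^d$, a *block of type $v$* in any of these three spaces is obtained by fixing, in each coordinate $j$, the digits in positions $\ge v_j$. Its *order* is $|v|$. There are $\tau$ types. A block of $\Omega$ is a product of blocks of the same type in $\Omega_p$ and $\Omega_g$.

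Let $\mathcal B$ be the sparse grid of those $\alpha\in\Omega_p$ for which, for some $v$ with $|v|=m$, the lowest $v_j$ digits of coordinate $j$ vanish for every $j$. Then $|\mathcal B|\le\tau p^{(d-1)m}$.

**Lemma 5.4.** *There are a set $S_0\subseteq\Omega$ with $|S_0|\le s_0:=CM^{d-1}$ and a signed measure $\lambda_0$ on $\Omega$ such that:*

*(a) $\lambda_0\ge g^{-m}\mathbb I_{\mathcal B\times\Omega_g}$ outside $S_0$;*

*(b) $\lambda_0(P)=0$ for each block $P$ of order at least $m$, and for each block $P$ of order $m-1$ that misses $\mathcal B\times\Omega_g$;*

*(c) $|\lambda_0(P)|\le C\tau^3$ for every block $P$.*

For $u\in[M-1]$, let $v(u)$ be the position of its lowest nonzero digit. Call $u$ *wide* if that digit has $\alpha$-part $p-1$, and in that case let $i(u)$ be its $\iota$-part. Apply $v$ and $i$ coordinatewise to $u\in[M-1]^d$, and call $u$ wide if all its coordinates are wide. For a signed measure $\lambda$ on $\Omega$, put $F_\lambda(u)=\lambda\{u':u'\succeq u\}$.

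We claim that
$$|F_{\lambda_0}|\le(bm)^C,\qquad F_{\lambda_0}(u)=0\ \text{ if $u$ is wide and }|v(u)|\ge m-1.\tag{9}$$
The interval $[u_j,M)$ is a disjoint union of at most $bm$ one-dimensional blocks of type at least $v(u_j)$. In those of type exactly $v(u_j)$, the digit in position $v(u_j)$ is at least that of $u_j$. Taking products and using (c) gives the first assertion.

For the second, every product block has order at least $m$, except those of type $v(u)$ when $|v(u)|=m-1$. In these, coordinate $j$ has $\alpha$-part $p-1\ne0$ in position $v(u_j)$, for every $j$. They therefore miss $\mathcal B\times\Omega_g$, and (b) applies.

**Perturbations.** Let $\mathcal A$ be the set of wide $a\in[M-1]^d$ with $|v(a)|=m-1$. Then
$$|\mathcal A|=\binom{m+d-2}{d-1}b^{(d-1)(m-1)}g^d\ge c\,gm^{d-1}M^{d-1}.\tag{10}$$
Let $P(a)$ be the block of type $v(a)+\mathbf 1$ that contains $a$. The points of $\mathcal A$ with a given $P(a)$ are indexed by $i(a)\in\{0,\dots,g-1\}^d$.

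For $a\in\mathcal A$, define $\gamma_a=\bigotimes_j(\pi_j^+-\pi_j^-)$, where

- $\pi_j^+$ is the uniform distribution on the integers that agree with $a_j$ in positions $\ge v(a_j)$ and have zero $\alpha$-parts elsewhere;
- $\pi_j^-$ is the uniform distribution on the integers that agree with $a_j$ in positions $>v(a_j)$ and have zero $\alpha$-parts elsewhere.

These two supports are disjoint and have $g^{v(a_j)}$ and $g^{v(a_j)+1}$ points. Wherever $\gamma_a<0$, at least one factor comes from some $\pi_j^-$. Hence
$$\gamma_a\ge-g^{-m}\,\mathbb I_{P(a)\cap(\mathcal B\times\Omega_g)}.\tag{11}$$
Moreover $|F_{\gamma_a}|\le1$, and $F_{\gamma_a}(u)=0$ unless $u\in P(a)$ and $v(u)\preceq v(a)$. For wide $u$ with $|v(u)|\ge m-1$, it follows that
$$F_{\gamma_a}(u)=\mathbb I\{u\in\mathcal A,\ P(u)=P(a),\ i(u)\preceq i(a)\}.\tag{12}$$

For $D\subseteq\mathcal A$, set
$$\lambda_D=\sum_{a\in D}2^{-|i(a)|/2}\gamma_a+4^d\tau\lambda_0.$$
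Each point lies in $\tau$ blocks, and $\sum_{i\ge0}2^{-i/2}<4$. So (a) and (11) give $\lambda_D\ge0$ outside $S_0$, and (9) gives $|F_{\lambda_D}|\le(bm)^C$. Also, $\lambda_D$ has mass zero on every axis-parallel line of $\Omega$. This is clear for each $\gamma_a$, and it holds for $\lambda_0$ because a line is a block of order $m$.

**Placement in the lattice.** Let $K=2^{dg}(bm)^{C_1}$, where $C_1$ is a large integer depending only on $d$. Define $x(0)=1$ and
$$x(u)-x(u-1)=\begin{cases}K^{dm+v(u)}2^{i(u)}&\text{if $u$ is wide},\\1&\text{otherwise.}\end{cases}$$
Then $N_0=x(M-1)$ satisfies
$$\log N_0\le Cm(g+\log m).\tag{13}$$

Identify $u\in\Omega$ with $(x(u_1),\dots,x(u_d))\in[N_0]^d$. Let $T^0$ be the cone of all $\theta_\lambda$ such that $\lambda$ is supported on $\Omega$, has mass zero on every axis-parallel line, and is nonnegative outside $S_0$. Such a vector equals $F_\lambda(u)$ on the *cell* $\prod_j(x(u_j-1),x(u_j)]$ of $u\in[M-1]^d$. Because the line sums vanish, it is zero outside these cells. The same holds after any translation of the cube within $\Lambda$.

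Put $\nu^2=K^{d^2m+m-1}$, so that the cell of $a\in\mathcal A$ has $\nu^22^{|i(a)|}$ points. Let $E$ be the union of the cells of $\mathcal A$. Let $y_a$ equal $2^{-|i(a)|/2}$ on the cells of those $u$ for which the indicator in (12) is one, and zero elsewhere.

Then $\|y_a\|\ge\nu$. Two of these vectors are orthogonal unless $P(a)=P(a')$, in which case
$$0\le\langle y_a,y_{a'}\rangle\le2^d\nu^2\,2^{-\|i(a)-i(a')\|_1/2}.$$
Since $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, we get $\|\sum_{a\in D}y_a\|^2\le12^d\nu^2|\mathcal A|$.

By (9) and (12), $\theta_{\lambda_D}$ equals $\sum_{a\in D}y_a$ on $E$ and vanishes on the wide cells with $|v(u)|\ge m$. We bound the total size of the remaining cells.

- At most $M^db^{-|v|}$ points have $v(u)=v$. So the wide cells with $|v(u)|\le m-2$ have total size at most
$$\tau2^{dg}M^dK^{d^2m}(K/b)^{m-2}=\tau b^22^{dg}M^{d-1}\nu^2/K.$$
- A cell that is not wide has a side of length one. Since $M\le K^m$, these cells have total size at most
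$$2^{dg}M^{d-1}K^{m+(d-1)(dm+m-1)}\le2^{dg}M^{d-1}\nu^2/K.$$

As $|F_{\lambda_D}|\le(bm)^C$, these cells contribute at most $\nu^2M^{d-1}$ to $\|\theta_{\lambda_D}\|^2$ when $C_1$ is large enough. Thus $\|\theta_{\lambda_D}\|^2\le C\nu^2|\mathcal A|$. Lemma 5.1 and (10) give
$$\delta(T^0)\ge c\,gm^{d-1}s_0.\tag{14}$$

**Choice of parameters.** The term $L^d$ in (6) follows from (5) and (7). This term alone proves (6) for bounded $n$. It also does so for $s<L^{d-1}$, because then $\Gamma(s)\le C$. Assume from now on that $n$ is large and $s\ge L^{d-1}$.

Write $\Gamma_0=\min\{\Gamma(s),L/\log L\}$, and let $\eta>0$ be small, depending on $d$ and $\varepsilon$. Take $m=\max\{1,\lfloor\eta\Gamma_0\rfloor\}$ and a prime $g\in[\eta L/(2m),\eta L/m]$. Such a prime exists and is at least $d$, since $\eta L/m\ge\min\{\eta L,\log L\}$ is large. Both $mg$ and $m\log m$ are at most $\eta L$, so (13) gives $N_0\le N^{\varepsilon/2}$.

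We next check that $2s_0\le s$. If $m=1$, then $2s_0\le C(\eta L)^{d-1}\le s$. If $m\ge2$, then $\Gamma(s)\ge2$, and so $m\le2\eta\log(es)/h(s)$. The function $x\log(eL/x)$ increases on $(0,L]$, and therefore
$$\log(2s_0)\le Cm\log(eL/m)\le C\eta\log(e/\eta)\log(es)\le\log s.$$

Since $s\le n^{1-\varepsilon}$, we can place $\lfloor s/(2s_0)\rfloor$ disjoint translates of $[N_0]^d$ in $[N-1]^d$. Let $S$ consist of $\mathbf n$ and the corresponding translates of $S_0$. Then $|S|\le s$, and $T_S$ contains the orthogonal sum of the translates of $T^0$. By (14),
$$\delta(T_S)\ge c\,sgm^{d-1}\ge c_{d,\varepsilon}\,sL\,\Gamma_0^{d-2}.$$
Together with (5), this proves the theorem. ∎

For Remark 3.2, note that every measure in this orthogonal sum has total mass zero and vanishes at $\mathbf n$. Adding a small multiple of it to $f_t$ preserves both entire monotonicity and the Hardy–Krause variation. For either estimator in the remark, the constraint set minus $\theta^*$ is thus $t$ times a fixed polyhedron whose tangent cone at zero contains the orthogonal sum. The proof of (5) applies unchanged.

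### 5.4. Proof of Theorem 3.3

For the upper bound, let $S=G_1\times\dots\times G_d$, with $k_j=|G_j|$ and $\prod_jk_j\le k$. List $G_j$ first in the ordering of $[N]$. Then $Z_{\mathbf a}=\varnothing$ unless $a_j\in G_j$ for all $j<d$, so $\rho\le k$.

Let $\mathcal Q$ consist of all maximal empty boxes. At most $CL^d$ of them are products of octaves. A box is empty exactly when $I_j^*\cap G_j=\varnothing$ for some $j$. Hence every other member of $\mathcal Q$ has one side in $\mathcal W(G_j)$, and its remaining sides are octaves $I_i$ with $I_i^*\cap G_i\ne\varnothing$.

By (8), $\mathcal W(G_j)$ has at most $\min\{Ck_j,N2^{-r}\}$ members of length $2^r$, and so at most $Ck_j\log(eN/k_j)$ members in all. Put $t_j=k_j\prod_{i\ne j}\min\{k_i,L\}\le k$. Using Lemma 5.2 for the octaves, we get
$$|\mathcal Q|\le CL^d+C\sum_jt_j\log\frac{eNL^{d-1}}{t_j}\le C\Psi(k).$$
The last step holds because $t\log(e+A/t)$ increases in $t$ for every $A>0$. Lemma 5.3 and (4) give the upper bound.

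For the lower bound, let $r_*=1+\lfloor\log_2N\rfloor$ and $k_0=(2r_*)^{d-1}$. If $k<k_0$, then $\Psi(k)\le CL^d$, and (7) suffices. If $k>Nk_0$, then $\Psi(k)\le C(L^d+k)$. In this case take a product set $S\ni\mathbf n$ with $\lfloor k^{1/d}\rfloor$ points per side, and combine (7) with the fact that $T_S$ contains a subspace of dimension $|S|$.

In the remaining case, put $a=\lfloor k/k_0\rfloor$, $t=\lfloor N/a\rfloor$ and
$$S=\{t,2t,\dots,(a-1)t,N\}\times\{1,2,4,\dots,2^{r_*-1},N\}^{d-1}.$$
Then $|S|\le k$. For $0\le i<a$, $2^{r_1}\le t$ and $r_2,\dots,r_d<r_*$, the indicator of $(it,0,\dots,0)+\prod_j[2^{r_j}]$ belongs to $T_S$, since its only possible negative coefficient is at $(it,2^{r_2},\dots,2^{r_d})\in S$. Lemma 5.1 gives
$$\delta(T_S)\ge c\,a\log(et)\,r_*^{d-1}\ge c\,k\log(e+NL^{d-1}/k).$$
Combining this with (5) and (7) completes the proof. ∎

## 6. Proofs of technical lemmas

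### 6.1. Proof of Lemma 5.1

Take $D=\{a:\langle\xi,y_a\rangle>0\}$. This set is independent of the noise outside $E$, so
$$\frac{J\nu}{\sqrt{2\pi}}\le\mathbb E\langle\xi,\theta_D\rangle\le\nu\sqrt{C_0J}\;\mathbb E\|\Pi_T\xi\|.$$
Jensen's inequality gives the first claim.

For the second, take the normalized indicators and $E=\Lambda$. Two of them with the same $x$ have inner product $2^{-\|r-r'\|_1/2}$, and all other pairs are orthogonal. The first claim thus applies with $\nu=1$ and $C_0=6^d$. ∎

### 6.2. Proof of Lemma 5.2

Let $t=\operatorname{dist}(x,Z\cup\{0\})$, and suppose that $x\in I^*$ with $I\in\mathcal W(Z)$. Then $t\ge1$, and $t<4|I|$ by (8).

If $|I|\ge2$, then $I^*=[y,y')$, where $y$ and $y'$ are odd multiples of $|I|/2$. Since $I^*$ misses $Z\cup\{0\}$, one of $y,y'$ is within distance $t$ of $x$. Odd multiples of $2^r$ and of $2^{r'}$, with $r<r'$, differ by at least $2^r$. So at most one length greater than $4t$ can occur.

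At most four further lengths lie in $(t/4,4t]$. For each length, at most two intervals have $x\in I^*$. ∎

### 6.3. Proof of Lemma 5.3

**Step 1: masses of empty boxes.** We show that every $\theta_\lambda\in T_S$ satisfies
$$\sum_{R\text{ empty}}|R|\,\lambda(R)^2\le C\|\theta_\lambda\|^2.\tag{15}$$
For a dyadic interval $I$ and $x\in\mathbb Z$, let
$$\psi_I(x)=\Big(1-\frac{\operatorname{dist}(x,I)}{\lceil|I|/2\rceil}\Big)_+,\qquad w_I(x)=|I|^{1/2}\big(\psi_I(x)-\psi_I(x-1)\big).$$
Then $\mathbb I_I\le\psi_I\le\mathbb I_{I^*}$. The step function $w_I$ has sum zero and at most four jumps, with $\|w_I\|_\infty\le2|I|^{-1/2}$ and $\|w_I\|_1=2|I|^{1/2}$.

For $|J|\le|I|$ we therefore have $|\langle w_I,w_J\rangle|\le4(|J|/|I|)^{1/2}$. The inner product vanishes unless $J$ is within distance $2|J|$ of a jump of $w_I$. Each row of the Gram matrix thus has boundedly many nonzero entries for each length, and has bounded absolute sum. The Gram matrix of the products $w_R=\bigotimes_jw_{I_j}$ then also has bounded absolute row sums, so $\sum_R\langle w_R,\theta\rangle^2\le C\|\theta\|^2$ for all $\theta$.

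For an empty box $R$,
$$0\le|R|^{1/2}\lambda(R)\le|R|^{1/2}\sum_z\lambda(z)\prod_j\psi_{I_j}(z_j)=\langle w_R,\theta_\lambda\rangle .$$
This proves (15).

**Step 2: decomposition of the noise.** For $j<d$, apply Gram–Schmidt to the vectors $\mathbb I_{[a]}$, $a\in[n_j]$, in the chosen order. This gives an orthonormal basis $(e^j_a)$. Put $\phi^j_a(x)=\langle e^j_a,\mathbb I_{[x]}\rangle$ for $0\le x\le n_j$.

Write $\Delta^j_a=(a_-,a_+)$. If $a_+\le n_j$, then $e_a^j$ is supported on $(a_-,a_+]$ and has sum zero. Otherwise it is supported on $(a_-,a]$. In both cases $\phi^j_a$ vanishes outside $\Delta^j_a$. By Parseval's identity,
$$\sum_a\big(\phi^j_a(x)-\phi^j_a(x')\big)^2=|x-x'|.\tag{16}$$

Let $\Pi$ be the projection onto the span of the vectors $e^1_{a_1}\otimes\dots\otimes e^{d-1}_{a_{d-1}}\otimes\mathbb I_{[t]}$ with $t\in Z_{\mathbf a}$. It has rank $\rho$. We have $\langle\xi-\Pi\xi,\theta_\lambda\rangle=\sum_z\lambda(z)Y(z)$, where
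$$Y(z)=\sum_{x\preceq z}(\xi-\Pi\xi)(x)=\sum_{\mathbf a}\zeta_{\mathbf a}(z_d)\prod_{j<d}\phi^j_{a_j}(z_j).\tag{17}$$
The processes $\zeta_{\mathbf a}$ are independent. Each is the partial sum process of a standard Gaussian vector projected orthogonally to $\{\mathbb I_{[t]}:t\in Z_{\mathbf a}\}$. So $\zeta_{\mathbf a}$ vanishes on $Z_{\mathbf a}\cup\{0\}$, and $\mathbb E(\zeta_{\mathbf a}(t)-\zeta_{\mathbf a}(t'))^2\le|t-t'|$.

The elementary boxes of $\mathbf a$ are disjoint and cover the support of the $\mathbf a$th term in (17). Hence $Y=\sum_RY_R$, where $Y_R$ is $\mathbb I_R$ times the sum of those terms for which $R$ is an elementary box.

**Step 3: the size of $Y_R$.** Let $R=I_1\times\dots\times I_d$ and $j<d$, and let $x_-,x_+$ be the endpoints of $\hat I_j^*\cap[0,n_j]$. Suppose that $I_j\in\mathcal W([n_j]\setminus\Delta^j_a)$. Since $\Delta_a^j$ is an interval, (8) shows that one of $x_\pm$ lies outside it, so $\phi^j_a$ vanishes there. Summing over such $a$ and using (16), we get for $x\in I_j\cap[n_j]$
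$$\sum_a\phi^j_a(x)^2\le(x-x_-)+(x_+-x)\le4|I_j|.$$
Similarly, (8) gives $\mathbb E\zeta_{\mathbf a}(t)^2\le4|I_d|$ for $t\in I_d\cap[n_d]$, whenever $I_d\in\mathcal W(Z_{\mathbf a})$.

For $z,z'\in R\cap\Lambda$ that differ only in one coordinate $j$, it follows that
$$\mathbb EY_R(z)^2\le4^d|R|,\qquad\mathbb E\big(Y_R(z)-Y_R(z')\big)^2\le4^{d-1}|R|\frac{|z_j-z_j'|}{|I_j|}.$$
For $0<\epsilon\le1$, the canonical metric of $|R|^{-1/2}Y_R$ thus has $\epsilon$-covering numbers at most $C\epsilon^{-2d}$. Dudley's entropy bound and Gaussian concentration give
$$\mathbb E\|Y_R\|_\infty^4\le C|R|^2.$$

**Step 4: summation.** Assign each elementary box to one member $Q\in\mathcal Q$ that contains it, and let $U_Q$ be the sum of the corresponding $Y_R$. For a vector $r$ of nonnegative integers, at most $2^{|r|}$ dyadic boxes in $Q$ have sides $2^{-r_j}$ times those of $Q$, and these boxes are disjoint. By Minkowski's inequality,
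$$\big(\mathbb E\|U_Q\|_\infty^4\big)^{1/4}\le\sum_r\big(C\,2^{|r|}\,2^{-2|r|}|Q|^2\big)^{1/4}\le C|Q|^{1/2}.$$

Now let $\theta_\lambda\in T_S$ with $\|\theta_\lambda\|\le1$. Since $\lambda\ge0$ on each $Q$, the Cauchy–Schwarz inequality and (15) give
$$\langle\xi,\theta_\lambda\rangle\le\|\Pi\xi\|+\sum_Q\|U_Q\|_\infty\lambda(Q)\le\|\Pi\xi\|+C\Big(\sum_Q\frac{\|U_Q\|_\infty^2}{|Q|}\Big)^{1/2}.$$
Taking the supremum, squaring and taking expectations proves the lemma. ∎

### 6.4. Proof of Lemma 5.4

**Step 1: two nets.** Let $q\ge d$ be prime and $0\le r\le m$. For a polynomial $\varphi\in\mathbb F_q[X]$, let $\varphi^{[i]}(j)$ be its coefficient of $(X-j)^i$ in the expansion about $j$. Writing $x_{j,i}$ for the digit of coordinate $j$ in position $i$, define the subspace
$$H_q(r)=\Big\{x\in\Omega_q:\ \sum_{j=1}^d\sum_{i=0}^{m-1}x_{j,i}\,\varphi^{[i]}(j)=0\ \text{ whenever }\deg\varphi<r\Big\}.$$

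The points $1,\dots,d$ are distinct in $\mathbb F_q$, and a polynomial of degree less than $r$ with $r$ zeros, counted with multiplicity, is zero. So if $|v|=r$, the functionals $\varphi\mapsto\varphi^{[i]}(j)$ with $i<v_j$ form a basis of the dual of the space of these polynomials. Consequently every block of order $r$ meets every coset of $H_q(r)$ exactly once.

We use $H=H_g(m)$ and $H'=H_p(m-1)$. They have $g^{(d-1)m}$ and $p^{(d-1)m+1}$ points.

**Step 2: rounding the sparse grid.** The Beck–Fiala theorem [1] states the following. Suppose that the elements of a finite set carry weights in $[0,1]$, and that each element belongs to at most $t$ sets of a given family. Then one can select elements so that, in each set of the family, the number selected differs from the total weight by at most $t$.

Apply this to the pairs $(\alpha,\chi)$, where $\alpha\in\mathcal B$ and $\chi$ is one of the $g^m$ cosets of $H$. Give each pair the weight $1/(\tau g^m)$. For each block $A\times A'$ of $\Omega$, put in the family the sets
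$$\{(\alpha,\chi):\alpha\in A,\ \chi\cap A'\ne\varnothing\}\qquad\text{and}\qquad\{(\alpha,\chi):\alpha\in A\}.$$
The blocks $A'$ of one type are the cosets of a subgroup of $\Omega_g$, so their images in $\Omega_g/H$ are equal or disjoint. Each pair therefore lies in at most $2\tau$ distinct sets.

Let $X\subseteq\Omega$ be the union of the sets $\{\alpha\}\times\chi$ over the selected pairs, and let $N_X(\alpha)$ be the number of selected pairs with first entry $\alpha$. At most $|\mathcal B|/\tau+2\tau\le Cp^{(d-1)m}$ pairs are selected, so $|X|\le CM^{d-1}$. Put
$$\lambda_1=g^{-m}\mathbb I_{\mathcal B\times\Omega_g}-\tau\mathbb I_X,\qquad\omega=\mathbb I_{\mathcal B}-\tau N_X.$$
These measures are supported on $\mathcal B\times\Omega_g$ and on $\mathcal B$, respectively.

A block $A'$ of order $r\le m$ meets exactly $g^r$ cosets of $H$, each of them once. It follows that
$$\begin{aligned}|\lambda_1(A\times A')|&\le2\tau^2&&\text{for blocks of order at most }m,\\ \lambda_1(A\times A')&=\omega(A)&&\text{for blocks of order }m,\\ |\omega(A)|&\le2\tau^2&&\text{for all blocks }A\subseteq\Omega_p.\end{aligned}\tag{18}$$

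**Step 3: removing the rounding error.** For functions on $\Omega_p$, let $E_{j,t}$ average over the lowest $t$ digits of coordinate $j$, and set $E_{j,m+1}=0$. The operators $D_v=\prod_j(E_{j,v_j}-E_{j,v_j+1})$ sum to the identity. Define
$$\tilde\omega=\sum_{|v|\ge m-1}D_v\omega.$$
Averaging over blocks of type $v'$ annihilates $D_v\omega$ unless $v\succeq v'$. Hence $\tilde\omega(A)=\omega(A)$ for every block of order at least $m-1$.

By (18), $|D_v\omega|\le2^{d+1}\tau^2p^{-|v|}$. With $\kappa=2^{d+1}\tau^3$, we therefore have $|\tilde\omega|\le\kappa p^{1-m}$. Finally, set
$$\lambda_2=\big(\kappa p^{1-m}-\tilde\omega-\kappa\mathbb I_{H'}\big)\otimes\mathbb I_H,\qquad\lambda_0=\lambda_1+\lambda_2,\qquad S_0=X\cup(H'\times H).$$

Then $|S_0|\le CM^{d-1}$. Property (a) holds because $\lambda_2\ge0$ outside $H'\times H$.

On a block of order at least $m-1$, the two terms containing $\kappa$ cancel, which leaves
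$$\lambda_2(A\times A')=-\omega(A)\,|H\cap A'|.$$
At order $m$ this equals $-\lambda_1(A\times A')$, and blocks of higher order are disjoint unions of blocks of order $m$. At order $m-1$, both $\lambda_1(A\times A')$ and $\omega(A)$ vanish if $A$ misses $\mathcal B$. This proves (b).

A block of order at most $m-1$ has $|A|\le p^{m-1}$, $|H'\cap A|\le1$ and $|H\cap A'|\le1$. So $|\lambda_2(A\times A')|\le3\kappa$, and (c) follows from (18) and (b). ∎
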